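# The odds shorten the worst-case learning time in Kelly's correlated horse races

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kelly's races when the results form an unknown stationary Markov chain of order $n\ge1$ on $M$ horses, and the bookmaker posts fixed fair odds with the same memory. No mixing assumption is made. Let $A=M^{n+1}$ and let $D$ be Kelly's growth rate. We build a strategy that falls short of $D$ in race $t$ by at most a constant times $(A/t)\log(2+tD/A)$. It earns at least $D/2$ on average in every race $t\ge60A/D$. By known results, a gambler who ignores the odds can still be losing at a time of order $(A/D)\log(1/D)$, for $M\ge3$, fixed $n$ and small $D$. For $M\ge3$ and $D\le1/(4n^2)$, we determine the optimal shortfall under worst-case odds, up to a factor depending on $n$. We also find its leading constant when $M/n$ and $tD/A$ are large.

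## 1. Introduction

Kelly showed that a gambler who knows the winning probabilities can make the logarithm of his capital grow at a rate $D$, the divergence between these probabilities and the inverse odds [1]. Despons, Peliti and Lacoste asked what is lost when the probabilities must be learned [2]. For Markov races of order $n$, they found that Laplace's rule gives up a fraction $t^\star/t$ of Kelly's growth in race $t$, where

$$t^\star=\frac{M^n(M-1)}{2D}\tag{1}$$

is their learning time. They also proposed using the odds as a prior. For independent races, they concluded that this softens the initial loss and leaves $t^\star$ unchanged.

Their expansion holds once every transition has had time to occur. For slow chains this may be long after $t^\star$, and the loss can then be larger. Falahatgar, Orlitsky, Pichapati and Suresh showed that the minimax loss in predicting a stationary two-state chain is of order $(\log\log t)/t$ [3]. Han, Jana and Wu, whose work is the closest to ours, obtained the order $(M^{n+1}/t)\log(t/M^{n+1})$ in all other cases with $n$ fixed and $t/M^{n+1}$ large [4]. They also removed the logarithm for reversible chains with a sufficient spectral gap. A recent mixing-free bound for estimating the transition matrix likewise contains $\log t$ [5].

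A gambler has something that these predictors lack, namely the odds. We ask how much they are worth when nothing is assumed about mixing. We show that they replace the argument $t/M^{n+1}$ of the logarithm by $tD/M^{n+1}$, and that the gambler need not know $D$. The learning time then has the order (1) for every stationary chain. The remaining logarithm is unavoidable for the worst odds when $M\ge3$ and $D\le1/(4n^2)$. If moreover $M/n$ and $t/t^\star$ are large, the smallest possible fraction of lost growth is asymptotically $(t^\star/t)\log(t/t^\star)$. We know of no earlier result on this dependence on $D$.

## 2. Definition of the model

There are $M\ge2$ horses, and $X_t$ is the winner of race $t$. The *context* $Y_t$ lists the last $n\ge1$ winners up to race $t$. There are $S=M^n$ contexts and $A=M^{n+1}$ transitions $(y,x)$.

A *race model* $\mathbf p$ consists of winning probabilities $p_{x|y}$ and a stationary law $p^{\rm s}$ for the context, from which $Y_0$ is drawn. The inverse odds $r_{x|y}$ are positive, do not depend on time, and satisfy $\sum_xr_{x|y}=1$.

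The gambler knows $M$, $n$, $\mathbf r$, $Y_0$ and the past winners. In race $t$ he bets a probability vector $\mathbf b^t$, and his capital, initially $C_0=1$, is multiplied by $b^t_{X_t}/r_{X_t|Y_{t-1}}$. Kelly's growth rate, which we call the *edge*, and the *loss* in race $t$ are

$$D(\mathbf p,\mathbf r)=\sum_yp^{\rm s}_y\,D_{\rm KL}(p_{\cdot|y}\Vert r_{\cdot|y}),\qquad \ell_t=\mathbb E\,D_{\rm KL}(p_{\cdot|Y_{t-1}}\Vert\mathbf b^t).$$

The average increase of the log-capital in race $t$ is $D(\mathbf p,\mathbf r)-\ell_t$. The best guarantee available for all odds is

$$\mathcal L(t,D)=\sup_{\mathbf r}\ \inf_{\text{strategies}}\ \sup_{\mathbf p:\,D(\mathbf p,\mathbf r)\le D}\ell_t .$$

Logarithms are natural, and we write $[u]=\lfloor\log_2u\rfloor$.

## 3. Adaptive strategy for correlated races

### 3.1 The cost of ignoring the odds

Suppose that the bets do not depend on $\mathbf r$, as with Laplace's rule, and that $M\ge3$ or $n\ge2$. Theorems 1 and 5 of [4] give constants $c_n,K_n>0$ such that, for each $t\ge K_nA$, some race model has

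$$\ell_t\ge c_n\frac At\log\frac tA .$$

For small $D$ and $t=\lfloor \tfrac12c_n(A/D)\log(1/D)\rfloor$, this loss exceeds $D$. By continuity, we can choose odds against which this model has edge exactly $D$. The gambler is then still losing on average in race $t$, which comes later than $t^\star$ by a factor of order $\log(1/D)$.

### 3.2 Laplace's rule with the odds as prior

Let $N_{y,x}$ count the past wins of $x$ in context $y$, and put $\nu_y=\sum_xN_{y,x}$. We use the rules

$$b_{x|y}=\frac{N_{y,x}+\tau_yr_{x|y}+1/2}{\nu_y+\tau_y+M/2}.\tag{2}$$

These are modified Laplace rules in the sense of [2], with the half-counts of Krichevsky and Trofimov [6]. The new feature is the choice of the prior strengths $\tau_y$.

Fix $Y_0$ and a horizon of $h$ races. With the counts taken at the end, the log-capital of the best Markov strategy in hindsight is

$$V=\sum_yV_y,\qquad V_y=\sum_xN_{y,x}\log\frac{N_{y,x}}{\nu_yr_{x|y}} .$$

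A good $\tau_y$ turns out to be roughly $\nu_yA/(A+V)$, so the gambler needs the order of magnitude of each final count $\nu_y$ in advance. Splitting the capital over all possibilities would cost about $S\log\log h$. The odds save this cost: they determine these orders of magnitude up to a number of possibilities that depends on $V$ but not on $h$.

To state this, consider the directed graph of transitions used by the sequence. Let $B$ be the strongly connected component of the final context, and let $T=\sum_{y\in B}\nu_y$. The *profile* of the sequence consists of $B$ and the integers

$$j_y=[\nu_y]\quad(y\notin B),\qquad j_y=[\nu_y]-[T]\quad(y\in B),$$

with $j_y=0$ if $\nu_y=0$. The sequence never leaves $B$, so $T$ is the number of races that remain when $B$ is first entered.

**Lemma 1.** For any odds, $Y_0$, $h\ge1$ and integer $k\ge0$, the sequences with $V\le2^kA$ have at most $4^{kS}e^{11A}$ distinct profiles.

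For each $k$ and each of these profiles, put $g_k=(k+1)2^k$ and consider rule (2) with

$$\tau_y=2^{j_y}/g_k\quad(y\notin B),\qquad\tau_y=2^{j_y+[T]}/g_k\quad(y\in B).\tag{3}$$

Here $T$ is read off as the number of races remaining at the first entry into $B$, so the rule can be played on any sequence.

Let $\mathsf Q_h$ be the strategy that divides a fraction $2^{-k-1}$ of the initial capital equally among the rules of level $k$, as in a weighted universal portfolio [7]. If a level is empty, its share is bet according to $\mathbf r$. Define

$$\Lambda(v)=\log\Big(1+\frac vA\Big),\qquad F(v)=\Big(\frac A2+3S\Big)\Lambda(v)+\frac A2\log\big(1+\Lambda(v)\big)+18A .$$

**Proposition 1.** On every sequence of $h$ races, $\mathsf Q_h$ achieves $\log C_h\ge V-F(V)$.

The proofs are in Appendices A and B. The regret $F(V)$ does not involve the horizon. For independent samples, a related bound on $V$ that is free of the sample size is due to Agrawal [8].

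### 3.3 The cost of learning

To control a single race, we average over starting times, a device taken from [4, 9]. In race $t$, the gambler computes for $s=1,\dots,t$ the bet that $\mathsf Q_t$ would now place had it started at race $t-s+1$. He plays the mean of these $t$ bets. This strategy needs neither $D$ nor a final horizon.

**Theorem 1.** For all $M\ge2$, $n\ge1$, odds $\mathbf r$, race models $\mathbf p$ and $t\ge1$, this strategy satisfies

$$\ell_t\le\frac At\left[\Big(\frac12+\frac3M\Big)\Lambda+\frac12\log(1+\Lambda)+19\right],\qquad\Lambda=\log\Big(1+\frac{tD}{A}\Big),\tag{4}$$

where $D=D(\mathbf p,\mathbf r)$. In particular, if $D>0$, the average growth is at least $D/2$ in every race $t\ge60A/D$.

The proof is in Appendix C. For fixed $M$, flat odds have $D\le\log M$, and (4) returns the order found in [4].

The gambler can also keep almost all of the long-run performance of Laplace's rule. Appendix C gives, for each $0<\epsilon\le1/2$, a single strategy such that, with $h=\lceil\epsilon t\rceil$,

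$$\ell_t\le\min\left\{\frac{F(hD)+A+2\log(1/\epsilon)}{h},\ \ \ell^{\rm LAPL}_{t-h+1}+\frac{2\epsilon}{t}\right\}.\tag{5}$$

For fixed $\epsilon$, its learning time is still at most of order $A/D$.

## 4. Optimality of the strategy

### 4.1 Three or more horses

**Theorem 2.** Let $M\ge3$, $0<D\le1/(4n^2)$, $0<\eta\le1/4$ and $t>2600A/(\eta^2D)$. There are odds, depending on $M,n,t,D,\eta$, with the following property. For every strategy, some race model with edge between $D$ and $(1+\eta)D$ has

$$\ell_t\ge\frac{\kappa}{2t}\log\frac{\eta^2tD}{2600A}.\tag{6}$$

One can always take $\kappa=(M-1)^n(M-2)/6$. If $M\ge3n/\eta^4$, one can take $\kappa=(1-6\eta)A$.

The construction is in Appendix D. It builds on the idea of [4] of trapping the chain for a time comparable to $t$, so that the useful data have an almost uniformly distributed length. We use a trap with several stages, and we place the unknown probabilities close to the odds.

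**Corollary.** Let $M\ge3$ and $0<D\le1/(4n^2)$. There are an absolute constant $C$ and a constant $c'_n>0$, depending only on $n$, such that for all $t\ge1$,

$$c'_n\,\frac At\log\Big(1+\frac{tD}A\Big)\le\mathcal L(t,D)\le C\,\frac At\log\Big(1+\frac{tD}A\Big).\tag{7}$$

If in addition $M/n\to\infty$ and $t/t^\star\to\infty$, then

$$\frac{\mathcal L(t,D)}{D}=(1+o(1))\,\frac{t^\star}{t}\log\frac{t}{t^\star}.\tag{8}$$

*Proof.* For $tD\ge A$, the upper bound in (7) follows from (4). For $tD<A$, the null strategy $\mathbf b=\mathbf r$ has loss at most $D$, which suffices.

For the lower bound, apply Theorem 2 with $\eta=1/4$ and $4D/5$ in place of $D$. Since $(M-1)^n(M-2)\ge(2/3)^nA/3$, this proves the claim for $tD\ge KA$, with $K$ a large absolute constant.

By stationarity, $\mathcal L$ is nonincreasing in $t$, because the gambler may ignore the oldest result. For smaller $t$ we therefore have $\mathcal L(t,D)\ge\mathcal L(\lceil KA/D\rceil,D)$. This is at least a constant depending on $n$ times $D$, and $D\ge(A/t)\log(1+tD/A)$.

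Finally, (8) follows from (4) and from (6) with $D/(1+\eta)$ in place of $D$, on letting $\eta\to0$ slowly and using $t^\star\sim A/(2D)$. ∎

In the regime of (8), losing only a small fraction $\gamma$ of Kelly's growth takes about $(t^\star/\gamma)\log(1/\gamma)$ races in the worst case. The expansion of [2] for a fixed chain gives $t^\star/\gamma$.

### 4.2 Two horses

With two horses and memory one, the logarithm saturates.

**Theorem 3.** Let $M=2$, $n=1$ and $\mu=\min\{tD,\log t\}$. There are absolute constants $c,C,K>0$ such that, whenever $\mu\ge K$,

$$c\,\frac{\log\mu}{t}\le\mathcal L(t,D)\le C\,\frac{\log\mu}{t}.$$

The upper bound is the better of (4) and the bound $O((\log\log t)/t)$ of [3], which holds for all stationary two-state chains. The lower bound is proved in Appendix E.

### 4.3 Limitations

The odds in Theorems 2 and 3 are chosen as a function of $t$. These theorems therefore agree with the asymptotics of [2] for one fixed chain, and they do not say that all odds are equally hard. We have not determined the leading constant for fixed $M$, nor proved a lower bound for $M=2$ and $n\ge2$. Our strategy may combine a number of rules that is exponential in $A$, and we make no claim of efficiency.

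## 5. Conclusion

For stationary correlated races, Laplace's rule does not attain the learning time of [2] uniformly over all chains, and neither does any other rule that ignores the odds. A mixture of modified Laplace rules attains it up to a constant factor. The odds supply both a centre for the prior and a short list of candidates for how often each context will be visited.

It remains to find the optimal loss for each given matrix of odds, and a fast algorithm that attains it.

## Appendix A. Number of profiles

We prove Lemma 1 by listing data that determine the profile. The merging step is in the spirit of the cycle decomposition of Freidlin and Wentzell [10].

**The graph.** First specify the set of used transitions, which we call arcs. There are at most $2^A$ choices. This determines the strongly connected components. The sequence visits each component during a single time interval. Hence $B$ is the only component without an outgoing arc, and every other component has exactly one outgoing arc, used once.

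**The odds along an arc.** For an arc $e=(y,x)$, write $r_e=r_{x|y}$ and put

$$\rho_e=\frac{\nu_yr_e}{N_e},\qquad V_e=N_e(\rho_e-1-\log\rho_e),\qquad z_e=[N_e]-[\nu_y]-[r_e].$$

Summing over arcs gives $\sum_eV_e\le V$, because $\sum_e\nu_yr_e\le\sum_eN_e$. Since $N_e\ge1$ and $\rho-1-\log\rho\ge\max\{0,|\log\rho|-1\}$, we get

$$|z_e|\le|\log_2\rho_e|+2\le\tfrac32V_e+\tfrac72.\tag{9}$$

**Inside a component.** Consider a component with $s\ge2$ contexts and $a$ internal arcs. We merge its contexts into clusters, starting from singletons.

When there are $i\ge2$ clusters, choose a cluster $U$ whose boundary is crossed by the fewest internal arcs, breaking ties by a fixed order. The number $u$ of these arcs is at most $2a/i$. By strong connectivity, at least one of them enters $U$ and at least one leaves it. Let $e$ be the most used entering arc and $f$ the most used leaving arc.

Within the component the sequence is a single walk, so the numbers of entries into $U$ and exits from $U$ differ by at most one. Therefore

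$$N_e\le(u-1)N_f+1\le uN_f,$$

and likewise $N_f\le uN_e$. It follows that $|[N_e]-[N_f]|\le\lceil\log_2u\rceil\le u$. The triple $(e,f,[N_e]-[N_f])$ thus has at most $(u^2/4)(2u+1)\le u^3$ possible values.

Let $y\notin U$ and $y'\in U$ be the starting contexts of $e$ and $f$. The triple, together with $z_e$ and $z_f$, determines $[\nu_y]-[\nu_{y'}]$. Merge $U$ with the cluster containing $y$.

After $s-1$ steps, all differences $[\nu_y]-[\nu_{y'}]$ in the component are determined. The number of possible lists of triples is at most

$$\prod_{i=2}^s(2a/i)^3\le\big((2a)^s/s!\big)^3\le e^{6a}.$$

Over all components, it is at most $e^{6A}$.

**One reference value per component.** In a component other than $B$, the outgoing arc $e=(y,x)$ has $N_e=1$. So $z_e$ determines $[\nu_y]$.

In $B$, if $T\ge1$, the largest count lies between $T/S$ and $T$. Hence $\max_{y\in B}[\nu_y]-[T]$ takes at most $\lceil\log_2S\rceil+1\le S$ values, and we specify it. If $T=0$, nothing is needed.

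**The values $z_e$.** We have called for $z_e$ on at most $2S$ distinct arcs, and these arcs are identified by the data already specified. Pad the list of values with zeros to obtain a vector in $\mathbb Z^{2S}$. By (9), its $\ell^1$ norm is at most $\frac32V+7S\le R$, where $R=5\cdot2^kA$. The number of such vectors is at most

$$e^{2S}\Big(\sum_{z\in\mathbb Z}e^{-2S|z|/R}\Big)^{2S}\le\big(e(1+R/S)\big)^{2S}\le4^{kS}(6eM)^{2S}\le4^{kS}e^{7A/2}.$$

These data determine the profile. Their total number is at most $2^A\cdot e^{6A}\cdot S\cdot4^{kS}e^{7A/2}\le4^{kS}e^{11A}$. ∎

## Appendix B. Regret on an individual sequence

**One context.** Fix a context with $\nu\ge1$ visits and drop it from the notation. Suppose that $0<\tau\le\nu$, and put

$$\hat p_x=\frac{N_x}{\nu},\qquad\lambda=\frac{\tau}{\nu+\tau}\le\frac12,\qquad q=(1-\lambda)\hat p+\lambda r .$$

The product of the bets (2) on the winners is

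$$Q=\frac{\Gamma(\tau+M/2)}{\Gamma(\nu+\tau+M/2)}\prod_x\frac{\Gamma(N_x+\tau r_x+1/2)}{\Gamma(\tau r_x+1/2)}.$$

For $u>0$, the digamma function satisfies $\psi(u+1/2)\ge\log u$ and $\psi(u+M/2)\le\log u+M/(2u)$. Integrating these bounds gives

$$\log Q\ge\sum_xN_x\log q_x-\tau D_{\rm KL}(r\Vert q)-\frac M2\log\frac1\lambda.\tag{10}$$

By convexity, $D_{\rm KL}(\hat p\Vert q)\le\lambda D_{\rm KL}(\hat p\Vert r)$. We also claim that

$$D_{\rm KL}(r\Vert q)\le2\log(1/\lambda)\,D_{\rm KL}(\hat p\Vert r).\tag{11}$$

With $u_x=\hat p_x/r_x$, these two divergences are $\sum_xr_xf(u_x)$ and $\sum_xr_x\varphi(u_x)$, where

$$f(u)=(1-\lambda)(u-1)-\log\big(1+(1-\lambda)(u-1)\big),\qquad\varphi(u)=u\log u-u+1 .$$

Both functions vanish to first order at $u=1$. For $u\ge1$ we have $f''\le u^{-2}\le\varphi''$, so $f\le\varphi$. For $u\le1$,

$$f(u)=\sum_{i\ge2}\frac{(1-\lambda)^i(1-u)^i}{i}\le(1-u)^2\log\frac1\lambda,\qquad\varphi(u)\ge\frac{(1-u)^2}2 .$$

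Since $2\log(1/\lambda)\ge1$, this proves (11). Combining these bounds with (10), and using $\lambda\le\tau/\nu$, we obtain

$$\sum_xN_x\log\hat p_x-\log Q\le\frac\tau\nu\Big(1+2\log\frac1\lambda\Big)V_y+\frac M2\log\frac1\lambda.\tag{12}$$

**All contexts.** Let $k\ge0$ be the least integer with $2^k\ge1+V/A$. Consider the rule of level $k$ attached to the profile of the actual sequence. By (3), every visited context has

$$\frac1{2g_k}<\frac{\tau_y}{\nu_y}\le\frac1{g_k},$$

so $1/\lambda\le3g_k$. We also have $\log(3g_k)\le\frac32(k+1)$ and $V/g_k\le A/(k+1)$. Summing (12), the regret of this rule is at most $4A+(A/2)\log(3g_k)$.

By Lemma 1, the rule receives at least a fraction $2^{-k-1}4^{-kS}e^{-11A}$ of the capital. Hence

$$V-\log C_h\le\Big(\frac A2+2S+1\Big)k\log2+\frac A2\log(k+1)+15A+\frac A2\log3+\log2 .$$

Now use $k\log2\le\Lambda(V)+\log2$, $k+1\le2(1+\Lambda(V))$, $S\le A/2$ and $A\ge4$. The right side is at most $F(V)$, which proves Proposition 1. ∎

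## Appendix C. Average loss in a single race

Given $Y_0$, let $P$ be the true probability of the $h$ results and $\hat P$ their maximum likelihood over Markov models. Let $Q$ be the product of the bets of $\mathsf Q_h$ on the winners.

Put $Z=\log(\hat P/P)\ge0$. By stationarity, $\mathbb EV=hD+\mathbb EZ$. Proposition 1 says that $\log(\hat P/Q)\le F(V)$. Since $F$ is concave,

$$\mathbb E\log(P/Q)\le F(hD+\mathbb EZ)-\mathbb EZ .$$

The inequality $\Lambda(v+z)\le\Lambda(v)+\Lambda(z)$ gives $F(v+z)\le F(v)+\frac52A\Lambda(z)$. Moreover $\frac52\log(1+u)-u\le1$ for $u\ge0$. Therefore

$$\mathbb E\log(P/Q)\le F(hD)+A.\tag{13}$$

The left side is the sum of the $h$ successive losses of $\mathsf Q_h$.

Take $h=t$. By stationarity, the copy of $\mathsf Q_t$ started at race $t-s+1$ has, in race $t$, the same loss as the original has in race $s$. By convexity of the divergence, the mean of the $t$ bets has loss at most $(F(tD)+A)/t$. This is (4).

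As a function of $x=tD/A$, the bracket in (4) is concave and positive, so its ratio to $x$ decreases. At $x=60$ it is below $30$ for all $M\ge2$. This proves Theorem 1. ∎

**Proof of (5).** Consider a block of $h=\lceil\epsilon t\rceil$ races. Give a fraction $\epsilon^2$ of the capital to $\mathsf Q_h$. Give the rest to Laplace's rule computed, at each race, from the preceding $t-h$ transitions. By stationarity, this second rule has loss $\ell^{\rm LAPL}_{t-h+1}$ in every race.

The total loss over the block is at most $F(hD)+A+2\log(1/\epsilon)$ by (13). It is also at most $h\,\ell^{\rm LAPL}_{t-h+1}-\log(1-\epsilon^2)$.

In race $t$, average the bets of the blocks started at races $t-h+1,\dots,t$. All the required data are available. The argument above divides both bounds by $h$, and $-\log(1-\epsilon^2)\le2\epsilon^2$ gives (5). ∎

## Appendix D. Proof of the lower bound

We divide the horses into $k$ *clock* horses $c_1,\dots,c_k$ and $m=M-k\ge2$ *active* horses. We take $k=1$ for the first value of $\kappa$ and $k=\lceil2/\eta^3\rceil$ for the second. Put $\delta=\sqrt D\le1/(2n)$.

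### D.1 The active horses

For each context $y$ made only of active horses, draw $u_{y,1},\dots,u_{y,m-1}$ independently and uniformly from $[0,\delta]$, and put $u_{y,0}=u_{y,m}=0$. Define

$$\theta_{y,x}=u_{y,x}-u_{y,x-1},\qquad q^\theta_{x|y}=\frac{1+\theta_{y,x}}{m}\qquad(1\le x\le m).$$

Then $|\theta_{y,x}|\le\delta$ and $q^\theta_{\cdot|y}$ is a probability vector. There are $d=m^n(m-1)$ free coordinates $\theta_{y,x}$, those with $x<m$. Their differential entropy is $d\log\delta$, since the map from $u$ has unit Jacobian.

Let $Z_0,Z_1,\dots$ be the contexts of the chain $q^\theta$ started from the uniform law. We show that, for $L\ge1$,

$$I(\theta;Z_0,\dots,Z_L)\ge\frac d2\log\frac{L\delta^2}{1300\,m^{n+1}}.\tag{14}$$

We follow the usual route through an estimator, as in [4, 11].

Fix $\theta$ and write $S'=m^n$. Note that $(1-\delta)^n\ge1/2$ and $(1+\delta)^n\le2$. A $j$-step transition probability is therefore at most $2m^{-j}$ if $j<n$, and lies in $[1/(2S'),2/S']$ if $j\ge n$. Each probability $\mathbb P(Z_i=y)$ lies in this same interval. For $i<n$, this follows by comparison with the unperturbed chain.

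The lower bound $1/(2S')$ implies that $n$ steps contract the oscillation of any function by a factor $1/2$. For $j\ge n$, the $j$-step probability of reaching $y$ thus varies with the starting context by at most $2^{2-\lfloor j/n\rfloor}/S'$.

Let $\nu_y$ count the visits to $y$ among $Z_0,\dots,Z_{L-1}$. Summing covariances, and using $n/S'\le1/2$, gives

$$\operatorname{Var}\nu_y\le2\,\mathbb E\nu_y\Big(\sum_{j=0}^{n-1}2m^{-j}+\frac{4n}{S'}\Big)\le12\,\mathbb E\nu_y,\qquad\frac L{2S'}\le\mathbb E\nu_y\le\frac{2L}{S'} .$$

By Chebyshev's inequality, $\mathbb P(\nu_y<L/(4S'))\le96S'/L$.

Estimate $\theta_{y,x}$ by $0$ on this event, and by $mN_{y,x}/\nu_y-1$ otherwise. The difference $N_{y,x}-\nu_yq^\theta_{x|y}$ is a sum of martingale increments, so its second moment is at most $q^\theta_{x|y}\,\mathbb E\nu_y\le4L/(mS')$. The mean squared error is therefore at most

$$\frac{96S'}{L}\,\delta^2+m^2\Big(\frac{4S'}L\Big)^2\frac{4L}{mS'}\le\frac{76\,m^{n+1}}L .$$

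Gaussians maximize entropy at a given variance, so the conditional entropy of the free coordinates is at most $(d/2)\log(2\pi e\cdot76\,m^{n+1}/L)$. Since $152\pi e<1300$, this proves (14).

### D.2 The races and the odds

Put $\alpha=k/((1+\eta)t)$ and $\beta=1/(\eta t)$. Both lie in $(0,1)$ under the hypotheses of Theorem 2. Define $\mathbf p^\theta$ as follows.

- After a win of $c_i$, the same horse wins with probability $1-\alpha$. Otherwise $c_{i+1}$ wins, or a uniformly chosen active horse if $i=k$.
- After a win of an active horse, $c_1$ wins with probability $\beta$. Otherwise an active horse wins. It is drawn from $q^\theta_{\cdot|y}$ if the whole context $y$ is active, and uniformly if not.

The context $y_*=(c_1,\dots,c_1)$ can be reached from every context, so the stationary law is unique.

The *phase*, which takes the values $c_1,\dots,c_k$ and "active", is itself a Markov chain, and its law does not depend on $\theta$. A clock period has a duration $T_c$ of mean $(1+\eta)t$ and variance at most $(1+\eta)^2t^2/k$. An active period has mean duration $\eta t$.

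The stationary probability of $y_*$ is positive and independent of $\theta$. By continuity, we can choose positive odds in this context so that it contributes exactly $D$ to the edge.

In all other contexts, take $r_{x|y}=(1-\xi)p^0_{x|y}+\xi/M$, where $\mathbf p^0$ is the model with $\theta=0$. The rows of $\mathbf p^\theta$ and $\mathbf p^0$ differ only in fully active contexts, where their divergence is at most $\delta^2=D$. These contexts have total probability at most $\eta/(1+2\eta)$. For small enough $\xi>0$, every $\mathbf p^\theta$ therefore has edge between $D$ and $(1+\eta)D$.

### D.3 The loss

Let $L=\lceil\eta^2t/2\rceil$, so that $n+L\le\eta^2t$. Before race $t$, the gambler has seen $t-1+n$ results. For $0\le s<L$, let $G_s$ be the event that the last $n+s$ of these are active and all earlier ones are clock horses. These events are disjoint and depend only on the phase.

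A clock period begins at any given time with probability $1/((1+2\eta)t)$. Summing over its starting time gives

$$\mathbb P(G_s)=\frac{\mathbb P(T_c\ge t-s-1)\,(1-\beta)^{n+s-1}}{(1+2\eta)t}.$$

Since $(1-\beta)^{n+s}\ge1-\eta$, we have

$$(1-\beta)\,\mathbb P(G_s)\ge w,\qquad w=\frac{(1-\eta)\,\mathbb P(T_c\ge t)}{(1+2\eta)t}.$$

Given $G_s$, the active results are distributed as $Z_0,\dots,Z_s$, and the clock results are independent of them and of $\theta$.

By the chain rule, the divergence in race $t$ is then at least $(1-\beta)D_{\rm KL}(q^\theta_{\cdot|Z_s}\Vert\tilde{\mathbf b})$, where $\tilde{\mathbf b}$ is the bet renormalized on the active horses. The average of this last divergence is minimized by the posterior mean, where it equals $I(\theta;Z_{s+1}\mid Z_0,\dots,Z_s)$.

Sum over $s$, and use the independence of $Z_0$ and $\theta$. By (14), every strategy satisfies

$$\mathbb E_\theta\,\ell_t\ge w\,I(\theta;Z_0,\dots,Z_L)\ge\frac{wd}2\log\frac{\eta^2tD}{2600A}.$$

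It remains to bound $wd$.

- If $k=1$, then $\mathbb P(T_c\ge t)\ge(1-1/t)^{t-1}\ge1/e$. Hence $w\ge1/(6t)$, and $d=(M-1)^n(M-2)$.
- If $k=\lceil2/\eta^3\rceil$, Chebyshev's inequality gives $\mathbb P(T_c\ge t)\ge1-\eta$, so $w\ge(1-4\eta)/t$. For $M\ge3n/\eta^4$, we also have $d\ge A\big(1-(n+1)(k+1)/M\big)\ge(1-2\eta)A$.

In both cases $wd\ge\kappa/t$, so some value of $\theta$ satisfies (6). ∎

## Appendix E. Races with two horses

Let $J=\lfloor\mu\rfloor$ and draw $j$ uniformly from $\{1,\dots,J\}$. Put $q_j=2^j/t$, which is at most $1/2$ when $K$ is large. Take

$$p_{2|1}=r_{2|1}=r_{1|2}=1/t,\qquad p_{1|2}=q_j .$$

Then $p^{\rm s}_1\ge1/2$ and $p^{\rm s}_2\le1/(tq_j)$. The edge is at most $p^{\rm s}_2\,q_j\log(tq_j)\le j/t\le D$.

For $0\le s\le t-2$, consider the history $X_0,\dots,X_{t-1}$ made of $t-1-s$ wins of horse 1 followed by $s+1$ wins of horse 2. Its probability is at least $(1-q_j)^s/(2et)$. Let $b_s$ be the bet on horse 1 after this history. Then

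$$\ell_t\ge\frac1{2et}\sum_{s=0}^{t-2}(1-q_j)^s\,D_{\rm KL}\big({\rm Ber}(q_j)\Vert{\rm Ber}(b_s)\big).$$

Let $W$ be the minimum of $t$ and a geometric variable of mean $1/q_j$. By the chain rule, the sum is the divergence of the law of $W$ from the law on $\{1,\dots,t\}$ with hazard rates $b_s$. The latter law does not depend on $j$, so the average of the sum over $j$ is at least $I(j;W)$.

Put $U=[q_jW]=j+[W/t]$. Given $W$, the value of $U$ determines $j$, so $I(j;W)\ge\log J-H(U)$.

For integers $u\ge0$, Markov's inequality gives $\mathbb P(U\ge u)\le2^{-u}$. Since $q_jt\ge2$, a union bound on the geometric variable gives $\mathbb P(U<-u)\le2^{-u}$. Hence $H(U)$ is bounded by an absolute constant. For $K$ large enough, this proves the lower bound of Theorem 3. ∎

## References

[1] J. L. Kelly, A new interpretation of information rate, *Bell Syst. Tech. J.* **35** (1956) 917.

[2] A. Despons, L. Peliti and D. Lacoste, Adaptive strategies in Kelly's horse races model, arXiv:2201.03387.

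[3] M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh, Learning Markov distributions: does estimation trump compression?, *Proc. IEEE ISIT* (2016).

[4] Y. Han, S. Jana and Y. Wu, Optimal prediction of Markov chains with and without spectral gap, arXiv:2106.13947.

[5] E. Bensimon, A. Kontorovich and G. Wolfer, Mixing-agnostic estimation of Markov chains, arXiv:2612.27428.

[6] R. Krichevsky and V. Trofimov, The performance of universal encoding, *IEEE Trans. Inf. Theory* **27** (1981) 199.

[7] T. M. Cover and E. Ordentlich, Universal portfolios with side information, *IEEE Trans. Inf. Theory* **42** (1996) 348.

[8] R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, arXiv:1904.02291.

[9] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27** (1999) 1564.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

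[11] L. D. Davisson, Minimax noiseless universal coding for Markov sources, *IEEE Trans. Inf. Theory* **29** (1983) 211.
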